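# The Exact Phase Transition and Minimax Risk of Functional Tensor Singular Value Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the weakest signal from which the singular function of a rank-one functional tensor can be recovered. Let the tabular dimensions be of order $p$, and let the function lie in a ball of a reproducing kernel Hilbert space (RKHS) of smoothness $\alpha>1/2$. Detection and consistent estimation have a common sharp threshold. It exceeds the Baik–Ben Arous–Péché (BBP) threshold of a spiked matrix by a relative amount of order $p^{-2\alpha/(6\alpha+1)}$, and we compute the constant. At the threshold, the minimax squared error drops from order one to order $p^{-2\alpha/(6\alpha+1)}$, although the singular vectors remain unrecoverable. Above the threshold, within this window, the exact asymptotic minimax risk is given by a self-consistent version of Pinsker's formula.

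## 1 Introduction

Longitudinal studies often record many variables on many subjects over time. Han, Shi and Zhang (2021) proposed the functional tensor singular value decomposition (FTSVD) for such data. With one component and no remainder term, their model is
$$
\widetilde{\mathcal Y}_{ijk}=\lambda\,a_i b_j\,\xi(s_k)+\varepsilon_{ijk},\qquad i\le p_1,\ j\le p_2,\ k\le n. \tag{1}
$$
Here $a,b$ are unit vectors and $\xi$ is a smooth function of unit $\mathcal L^2$ norm. The times $s_k\sim{\rm Unif}(0,1)$ and the errors $\varepsilon_{ijk}\sim N(0,\tau^2)$ are independent. Put
$$
p=\sqrt{p_1p_2},\qquad \theta=\frac{n\lambda^2}{\tau^2p}.
$$
Two classical problems are contained in (1).

- *Spiked matrices.* If $\xi$ is known, projecting onto it leaves one noisy rank-one matrix. The signal becomes detectable at $\theta=1$, over a window of width $p^{-1/3}$.
- *Nonparametric regression.* If $a,b$ are known, projecting onto them leaves one noisy curve. Its exact minimax risk is the subject of Pinsker's theorem.

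In FTSVD neither projection is available, and the two problems interact. An error in $\xi$ lowers the signal strength of the projected matrix. This degrades the estimates of $a,b$, which in turn increases the error in $\xi$. We ask how much additional signal is needed because $\xi$ is unknown, and how accurately $\xi$ can then be estimated.

### 1.1 Contributions

First, we locate the phase transition. For an explicit $\rho\asymp p^{-2\alpha/(6\alpha+1)}$, both detection and estimation of $\xi$ become possible at
$$
\theta=1+(6\alpha+1+o(1))\rho .
$$
The exponent depends on the smoothness and tends to the BBP exponent $1/3$ as $\alpha\to\infty$.

Second, we find the minimax risk, including its constant, at $\theta=1+x\rho$ for every $x>6\alpha+1$. It is of order $\rho$, so the transition is discontinuous.

Third, we prove matching upper and lower bounds on the likelihood ratio for an arbitrary prior on the RKHS ball. Their error on the logarithmic scale is $o(p^{1/(6\alpha+1)})$. Arbitrary priors are needed to pass from Bayes statements to minimax statements.

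These results are information-theoretic. We do not claim that the optimal procedures run in polynomial time.

### 1.2 Related Work

The closest work is on *functional tensor decomposition*. For model (1), the initialization theorem of Han et al. (2021) requires $\theta\gtrsim\sqrt n$. Their error bound for $\xi$ contains a term of order $\theta^{-1/2}$, so even with a warm start it gives consistency only when $\theta\to\infty$. Later work includes algorithms for unaligned observations (Larsen et al., 2024) and functional Tucker models (Steidle et al., 2026). We know of no previous sharp threshold or sharp risk for (1).

For *spiked tabular tensors*, Zhang and Xia (2018) give minimax rates, and Perry et al. (2020) and Jagannath et al. (2020) study statistical thresholds. Barbier et al. (2017) compute the mutual information of non-symmetric tensors. Chen and Mourrat (2026) treat the free energy of non-convex spherical spin glasses. Such limit formulas have error $o(p)$, whereas the whole log-likelihood ratio in our window is $O(p^{1/(6\alpha+1)})$.

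For *spiked matrices*, see Baik et al. (2005), Benaych-Georges and Nadakuditi (2012) and Onatski et al. (2013). Du et al. (2026) obtain free energy fluctuations of bipartite models at criticality. Yang et al. (2026) find the first-order spectral threshold for a fixed number of correlated matrices. They also discuss work of Du, Hu and Lepsveridze on two matrices of unknown strengths. None of these models has an unknown infinite-dimensional parameter.

Our proofs use the *Gaussian interpolation* of Kahane (1985) and Guerra (2003), applied to fractional moments as in Talagrand (2007). Splitting a likelihood ratio by overlap with the truth follows El Alaoui and Krzakala (2018). Step 3 of Lemma 4 is a quantitative near-critical analogue of the synchronization of Panchenko (2015), with a different proof. The Gaussian priors come from Shannon's water-filling and from Pinsker (1980). Fixed points built from scalar minimax risks also occur in compressed sensing (Donoho et al., 2011).

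## 2 Rank-one Functional Tensor Model

### 2.1 Notation and Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for Euclidean or $\mathcal L^2([0,1])$ inner products and norms. We also write $\langle f,f'\rangle_n=n^{-1}\sum_kf(s_k)f'(s_k)$. For unit elements, set
$$
{\rm dist}^2(f,f')=1-\langle f,f'\rangle^2,\qquad D(f,f')=1-\langle f,f'\rangle=\tfrac12\|f-f'\|^2 .
$$
Positive constants $c,C$ do not depend on $p_1,p_2,n$.

Let $\mathcal H$ be the RKHS of a fixed continuous kernel $\mathbb K$ on $[0,1]$, with eigenvalues $\mu_1\ge\mu_2\ge\dots>0$ and orthonormal eigenfunctions $\phi_k$. Thus $\|f\|_{\mathcal H}^2=\sum_k f_k^2/\mu_k$, where $f_k=\langle f,\phi_k\rangle$.

### 2.2 Minimax Risks

For a fixed radius $R$, the singular function ranges over
$$
\Xi=\{\xi\in\mathcal H:\ \|\xi\|=1,\ \|\xi\|_{\mathcal H}\le R\}.
$$
The parameters $\lambda,\tau,R$ are known, and $\mathbb P_0$ is the law of the data when $\lambda=0$. Define
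$$
\mathcal R_{\rm est}=\inf_{\hat\xi}\sup_{a,b,\xi}\mathbb E\,{\rm dist}^2(\hat\xi,\xi),\qquad
\mathcal R_{\rm det}=\inf_{\Psi}\Big\{\mathbb P_0(\Psi=1)+\sup_{a,b,\xi}\mathbb P(\Psi=0)\Big\}.
$$
The infima are over possibly randomized unit-norm estimators and tests. Both risks are nonincreasing in $\theta$, since noise can be added to the data.

## 3 Likelihood-based Methods

We use the minimax theorem in the following form (Le Cam, 1986). Consider a dominated experiment with a compact action space and a bounded loss that is continuous in the action. Its minimax risk is the supremum of its Bayes risks. Likewise, $\mathcal R_{\rm det}$ is the supremum of the optimal testing errors against mixtures of alternatives.

For estimation, apply this to the weakly compact unit ball with loss $1-\langle\hat\xi,\xi\rangle^2$, and then normalize $\hat\xi$. Bayes risks are concave in the prior and invariant under rotations of $a$ and $b$. It therefore suffices to take $a,b$ uniform and $\xi\sim\pi$, independently, where $\pi$ is an arbitrary prior on $\Xi$. Call the joint law $\mathbb P_\pi$.

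For $A\subset\Xi$, let
$$
L(A)=\int_A\iint\frac{d\mathbb P_{a,b,f}}{d\mathbb P_0}\,da\,db\,\pi(df),\qquad L=L(\Xi),
$$
where $da,db$ are the uniform probability measures. The Bayes test thresholds $L$, and $L(A)/L$ is the posterior probability of $A$.

The Bayes estimator is the top eigenfunction of the posterior mean $\Sigma$ of $f\otimes f$. Its conditional risk is $e=1-\lambda_{\max}(\Sigma)$. Put $T=1-{\rm tr}\,\Sigma^2$. Since ${\rm tr}\,\Sigma=1$, we have $e\le T$ and $2e-2e^2\le T\le2e$. Hence $T/2\le e\le T/2+T^2$.

Let $f$ be a posterior draw and set $\Delta=1-|\langle f,\xi\rangle|$. Given the data, $f$ and $\xi$ are independent and identically distributed, so $T$ is the conditional mean of $2\Delta-\Delta^2$. It follows that
$$
\mathbb E_\pi(\Delta-\Delta^2/2)\ \le\ \text{Bayes risk}\ \le\ \mathbb E_\pi(\Delta+4\Delta^2). \tag{2}
$$

## 4 Statistical Theory

### 4.1 Assumptions

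**Assumption 1 (Smoothness).** For some $\alpha>1/2$ and $c_\mu>0$, we have $k^{2\alpha}\mu_k\to c_\mu$. Moreover, $B:=R^2-1/\mu_1>0$.

This covers the Sobolev spaces $W^{\alpha,2}$ with their usual norms. Every unit function has $\|f\|_{\mathcal H}^2\ge1/\mu_1$, so $B$ is the part of $R^2$ available to high frequencies.

**Assumption 2 (Dimensions and grid).** We have $p\to\infty$, $p_1\asymp p_2$ and $n\ge p^{2/3}$.

The grid condition is weaker than the condition $n/\log^2n\gtrsim p_1+p_2$ of Han et al. Both assumptions hold from now on. Define
$$
\omega=\frac1{\sqrt{p_1}}+\frac1{\sqrt{p_2}},\qquad
\rho=(c_\mu B)^{\frac1{6\alpha+1}}\left\{\frac{\omega^2}{72\alpha(2\alpha+1)}\right\}^{\frac{2\alpha}{6\alpha+1}} .
$$

### 4.2 Phase Transition

**Theorem 1.** Let $\theta=1+x\rho$ with $x\in\mathbb R$ fixed.

(a) If $x<6\alpha+1$, then $\liminf\mathcal R_{\rm det}>0$ and $\liminf\mathcal R_{\rm est}>0$.

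(b) If $x>6\alpha+1$, then $\mathcal R_{\rm det}\to0$ and $\mathcal R_{\rm est}\to0$.

Monotonicity in $\theta$ gives the following consequence.

**Corollary 1 (First-order Threshold).** For fixed $\theta$, the singular function can be estimated consistently if and only if $\theta>1$, that is, $\lambda/\tau>(p_1p_2)^{1/4}/\sqrt n$.

This value of $\lambda/\tau$ is smaller than the initialization requirement of Han et al. by a factor of order $n^{1/4}$.

### 4.3 Exact Minimax Risk

Put
$$
\nu=\frac{2\alpha}{2\alpha+1},\qquad c_\alpha=\frac{2\alpha+1}{(2\alpha+2)^{\nu}},\qquad
\mathsf P(t)=c_\alpha t^{-\nu},\qquad \mathsf C(t)=(2\alpha+1)t^{1-\nu}.
$$

**Theorem 2.** Let $\theta=1+x\rho$ with $x>6\alpha+1$ fixed. The equation
$$
6\alpha\sqrt t=x-\mathsf P(t) \tag{3}
$$
has exactly two roots $t_-<t_+$, and
$$
\mathcal R_{\rm est}=(1+o(1))\,\mathsf P(t_+)\,\rho .
$$
In the same regime, the minimax risks for $a$ and for $b$ under the loss ${\rm dist}^2$ tend to one.

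To interpret the constants, define
$$
d=(c_\mu B/\rho)^{1/(2\alpha)},\qquad u_0^2=\nu d/\rho,\qquad N=\rho u_0^2/2=\nu d/2 .
$$
Then $d\asymp N\asymp p^{1/(6\alpha+1)}$, and the definition of $\rho$ says that
$$
\omega u_0=12\alpha\rho. \tag{4}
$$
The *channel at level $t$* is the experiment of observing $\sqrt t\,u_0\xi+z$, where $z$ is standard Gaussian white noise. We write $z(f)$ for its pairing with $f$.

**Remark 1 (Interpretation of the Constants).** To first order, the channel at level $t$ has Pinsker risk $\rho\mathsf P(t)$ and Shannon capacity $N\mathsf C(t)$ over $\Xi$. Equation (3) describes the feedback from the introduction. A squared error $\rho\mathsf P(t)$ reduces the excess signal from $x\rho$ to $(x-\mathsf P(t))\rho$. The weak estimates of $a,b$ available at this strength produce a channel whose level is given by (3). The threshold is instead governed by capacity:
$$
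6\alpha+1=\min_{t>0}\{4\alpha\sqrt t+\mathsf C(t)/t\}.
$$
The two theorems accordingly use different least favorable priors.

**Remark 2 (Cubic Splines).** For $\alpha=2$, the case used in the experiments of Han et al., we have $\rho\asymp p^{-4/13}$. The threshold is $\theta=1+13\rho$. There the risk drops from order one to about $1.23\rho$.

### 4.4 Likelihood Ratio Bounds

By monotonicity we may assume $x>0$. Let
$$
\Phi(t)=xt-4\alpha t^{3/2},\qquad \delta=\rho d^{1/4}.
$$
For $u=\sqrt t\,u_0$, identity (4) gives $N\Phi(t)=x\rho u^2/2-\omega u^3/6$. With the same $u$, define
$$
\iota_A(t;\xi,z)=-\log\int_Ae^{uz(f-\xi)-u^2D(f,\xi)}\pi(df),\qquad J_A(t;\xi)=N^{-1}\mathbb E_z\,\iota_A .
$$
Thus $\iota_\Xi$ is the information density of the channel. Write $J_\xi(t)=J_{\mathcal N_\xi}(t;\xi)$, where $\mathcal N_\xi=\{f\in\Xi:D(f,\xi)\le\delta\}$.

Call the grid *good* if
$$
\sup_{f,f'\in\Xi}|\langle f,f'\rangle_n-\langle f,f'\rangle|\le C\sqrt{\log p/n}.
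$$
The right side is $o(\rho)$. The operators $\mathbb K(\cdot,s_k)\otimes\mathbb K(\cdot,s_k)$ on $\mathcal H$ are independent and have bounded Hilbert–Schmidt norm. By McDiarmid's inequality for the norm of their centered average, the grid is good except with probability $p^{-1}=o(\rho)$. We condition on a good grid from now on. The following bounds are uniform over good grids and priors.

**Proposition 1 (Lower Bound).** Fix $t,\eta>0$. For large $p$,

(a) $\mathbb P_\pi\{N^{-1}\log L\le\Phi(t)-\mathsf C(t)-\eta\}\le e^{-c\sqrt d}$;

(b) $\mathbb P_\pi\{N^{-1}\log L\le\Phi(t)-J_\xi(t)-\eta\}=o(1)$.

**Proposition 2 (Nearby Functions).** Fix $0\le y_0<y_1$ and put $t=\{(x-y_0)_+/(6\alpha)\}^2$. Let the true function be $\xi$, and consider the *shell* $A=\{f\in\Xi:y_0\rho\le D(f,\xi)\le y_1\rho\}$. Uniformly in the true parameters, with probability $1-o(1)$,
$$
N^{-1}\log L(A)\le\max\{\Phi(t)-J_A(t;\xi)+2t(y_1-y_0),\,-1\}+o(1).
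$$

**Proposition 3 (Distant Functions).** Let the true function be $\xi$. Call $f$ *distant* if $1-|\langle f,\xi\rangle|\ge(x+1)\rho$. For any set $A$ of distant functions,
$$
\mathbb E\,L(A)\le C\int_A(1-|\langle f,\xi\rangle|)^{-1/2}\pi(df).
$$

## 5 Discussion

An unknown smooth singular function costs nothing at first order. At second order it shifts the BBP threshold by much more than the width of the matrix window, and the risk for the function jumps at the new threshold.

Several questions remain. We do not know whether a polynomial-time method succeeds anywhere in the window. We have not determined the behavior at $x=6\alpha+1$, or the positive limiting risk below it. Finally, our lower bounds persist if an independent remainder process is added to (1), but sharp constants in that model should depend on its covariance.

# Supplement

## A Proofs

### A.1 Proofs of Theorems 1 and 2

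We use three lemmas about the channel, which are proved in Appendix B.

Let $\mathcal I$ be the set of continuous concave functions $I$ on $[0,\infty)$ with $0\le I\le\mathsf C$ and $I'\le\mathsf P$ almost everywhere. This set is equicontinuous, and compact under locally uniform convergence.

Let $P_{t,f}$ be the output law of the channel with input $f$. For a law $Q$ and $\kappa>0$, define the Rényi divergence
$$
j(f)=\kappa^{-1}\log\mathbb E_{P_{t,f}}(dP_{t,f}/dQ)^\kappa\ge0. \tag{5}
$$

**Lemma 1.** (a) Fix $t>0$ and let $\kappa\to0$. There is a law $Q$, equivalent to white noise, with $\sup_{f\in\Xi}j(f)\le N(\mathsf C(t)+o(1))$.

(b) For every finite $\mathcal T\subset[0,\infty)$ and every sequence of priors,
$$
\inf_{I\in\mathcal I}\max_{t\in\mathcal T}|J_\xi(t)-I(t)|\to0\quad\text{in $\pi$-probability.}
$$

Call $g\ge0$ *admissible* if it is continuous, has compact support in $(0,\infty)$, and satisfies $\int s^{2\alpha}g(s)\,ds<\nu$. Put
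$$
I_g(t)=\nu^{-1}\int_0^\infty\log(1+tg(s))\,ds .
$$
We associate a prior with $g$. Let $h=u_0^{-1}\sum_k\sqrt{g(k/d)}\,\zeta_k\phi_k$, with independent standard normal $\zeta_k$. Then $\|h\|_{\mathcal H}^2\to B\nu^{-1}\int s^{2\alpha}g<B$ in probability. Fix $B'$ strictly between this limit and $B$, and condition on $\|h\|^2_{\mathcal H}\le B'$. This forces $\|h\|^2\le C\rho$.

Independently, draw $f_0$ uniformly from a fixed cap around $\phi_1$ in the unit sphere of ${\rm span}(\phi_1,\phi_2,\phi_3)$. Take the cap so small that $\|f_0\|_{\mathcal H}^2\le R^2-B'$ on it and its inner products exceed $1/2$. Let $\pi_g$ be the law of
$$
f=\sqrt{1-\|h\|^2}\,f_0+h .
$$
For large $p$ it is supported on $\Xi$, and inner products on its support are positive.

**Lemma 2.** Under $\pi_g$, we have $J_\xi(t)\to I_g(t)$ in probability for each $t\ge0$. If $I_g'(0)>x+1$, then with probability $1-o(1)$ over $\xi$,
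$$
\pi_g\{f:D(f,\xi)\le(x+1)\rho\}\le e^{-cN}.
$$

**Lemma 3.** Put $\bar t=(x/(6\alpha))^2$.

(a) If $x<6\alpha+1$, there is an admissible $g$ with $I_g'(0)>x+1$ and $\Phi(t)-I_g(t)\le-ct$ for all $t\ge0$.

(b) If $x>6\alpha+1$, then (3) has exactly two roots. For each $I\in\mathcal I$, all maximizers of $\Phi-I$ lie in $[t_+,\bar t]$.

(c) If $x>6\alpha+1$ and $t'>t_+$, there is an admissible $g$ with $\sup_{t\ge t'}(\Phi-I_g)(t)<(\Phi-I_g)(t_+)$.

In both proofs we divide $[0,x+1]$ into a fixed number of short intervals and apply Proposition 2 to each resulting shell. All levels $t$ are at most $\bar t$, so the terms $2t(y_1-y_0)$ can be made arbitrarily small. Inclusion and Jensen's inequality give, for each shell,
$$
J_A(t;\xi)\ge\max\{J_\xi(t),\,-N^{-1}\log\pi(A)\}. \tag{6}
$$

*Proof of Theorem 1.* (a) Use the prior $\pi_g$ given by Lemma 3(a). By Lemma 2 and (6), each shell satisfies
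$$
\Phi(t)-J_A(t;\xi)\le\min\{-ct,\ xt-c\}+o_P(1)\le-c'+o_P(1).
$$
With short enough intervals, Proposition 2 shows that non-distant functions contribute $o_P(1)$ to $L$.

Let $\xi_0$ be the cap component of $\xi$. We have $D(f,\xi)\ge\|f_0-\xi_0\|^2/4$, and $f_0$ has bounded density on a two-dimensional sphere. Proposition 3 therefore gives, for $0<\eta\le1$,
$$
\mathbb E_\pi L(\{f\text{ distant}:D(f,\xi)\le\eta^2\})\le C\eta .
$$
Taking $\eta=1$ shows that $L=O_P(1)$ under $\mathbb P_\pi$. Hence the optimal testing error $\mathbb E_\pi\min(1,1/L)$ is bounded away from zero.

We also have $\mathbb P_\pi(L\le\sqrt\eta)\le\sqrt\eta$. A posterior draw thus satisfies $\mathbb P_\pi(\Delta\le\eta^2)\le C\sqrt\eta+o(1)$. Choose $\eta$ small and apply (2).

(b) Since $\Phi(1)-\mathsf C(1)=x-(6\alpha+1)>0$, Proposition 1(a) gives, for every prior,
$$
\mathbb P_\pi(L\le e^{cN})\le e^{-c\sqrt d}. \tag{7}
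$$
Markov's inequality gives $\mathbb P_0(L>e^{cN})\le e^{-cN}$. By Section 3, $\mathcal R_{\rm det}\to0$. The assertion about estimation follows from Theorem 2. ∎

*Proof of Theorem 2.* Put $y_*=\mathsf P(t_+)=x-6\alpha\sqrt{t_+}$. Fix a small $\eta>0$ and include $y_*\pm\eta$ among the division points.

*Upper bound.* Take any sequence of priors. We may symmetrize them under $f\mapsto-f$, since this leaves the Bayes risk unchanged. Shells around $\xi$ and $-\xi$ then have equal posterior mass. By (7) and Proposition 3, the expected posterior mass of distant functions is at most
$$
e^{-c\sqrt d}+C\rho^{-1/2}e^{-cN}=o(\rho).
$$

Shells with $y_0\ge y_*+\eta$ have levels $t\le t'$, for some $t'<t_+$ that depends on $\eta$ but not on the division. By Lemma 3(b), compactness and equicontinuity, there are $c>0$ and a finite $\mathcal T'\subset[t_+,\bar t]$ such that
$$
\max_{[0,t']}(\Phi-I)\le\max_{\mathcal T'}(\Phi-I)-c\qquad\text{for all }I\in\mathcal I .
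$$
Choose the intervals so that $2\bar t(y_1-y_0)\le c/2$. Apply Lemma 1(b) to $\mathcal T'$ together with the levels of the shells. Proposition 1(b) at the points of $\mathcal T'$, Proposition 2, (6) and (7) then give $L(A)/L\to0$ in probability for each of these shells.

Consequently, $\mathbb E_\pi\Delta\le(y_*+\eta+o(1))\rho$ and $\mathbb E_\pi\Delta^2=o(\rho)$. Now use (2) and the minimax theorem, and let $\eta\downarrow0$.

*Lower bound.* Shells with $y_1\le y_*-\eta$ have levels $t\ge t'$ for some $t'>t_+$. Use the prior $\pi_g$ given by Lemma 3(c), and take the intervals short enough. Lemma 2, Proposition 1(b) at $t_+$, Proposition 2, (6) and (7) show that these shells have vanishing posterior mass. Thus $\Delta\ge(y_*-\eta)\rho$ with probability $1-o(1)$. Apply (2) and let $\eta\downarrow0$.

*Singular vectors.* Let $\pi$ be a point mass and let $a^*$ be the true vector. By (8) and (9) below, the part of $L$ with $|\langle a,a^*\rangle|>\eta$ has mean at most $Cp\exp(C\rho p-\eta^4p_1/4)\to0$. Since $\mathbb E_\pi L^{-1}=1$, two posterior draws $a,a'$ satisfy $\mathbb E\langle a,a'\rangle^2\to0$. As in Section 3, the Bayes risk is at least $1-(\mathbb E\langle a,a'\rangle^2)^{1/2}$. The same argument applies to $b$. ∎

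### A.2 A Decoupling Inequality

For $\sigma=(a,b,f)$ and $\sigma'=(a',b',f')$, put
$$
U=\sqrt{p_1}\langle a,a'\rangle,\quad V=\sqrt{p_2}\langle b,b'\rangle,\quad G=\theta\langle f,f'\rangle_n,\quad K(\sigma,\sigma')=UVG .
$$
Let $W(f)=\lambda\tau^{-2}\sum_kf(s_k)\varepsilon_{\cdot\cdot k}$. The Gaussian field $H(\sigma)=a^\top W(f)b$ has covariance $K$. If the true parameter is $\sigma^*=(a^*,b^*,\xi)$, then
$$
L(A)=\int_A\iint e^{K(\sigma,\sigma^*)+H(\sigma)-K(\sigma,\sigma)/2}\,da\,db\,\pi(df). \tag{8}
$$
Under $\mathbb P_0$ the term $K(\sigma,\sigma^*)$ is absent.

Take a uniform unit vector in dimension $p_i$ or $p_i-1$. The density of $\sqrt{p_i}$ times one of its coordinates is, at $y$, at most
$$
C\exp\{-y^2/2-y^4/(4p_i)\}. \tag{9}
$$

The *slice at height $u_1$* is the set of unit vectors $a$ with $\sqrt{p_1}\langle a,a^*\rangle=u_1$. We also count the whole sphere as a slice at height zero. In either case
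$$
a=qa^*+\sqrt{1-q^2}\,\bar a,\qquad q=u_1/\sqrt{p_1},
$$
where $\bar a$ ranges over the unit sphere of a space of dimension $m\in\{p_1-1,p_1\}$. Slices for $b$ at height $u_2$ are defined in the same way.

Write $\bar\gamma=1-\gamma$, and write ${\rm err}(w)$ for any quantity bounded by $C+o(1)(\rho w^2+\omega w^3)$.

**Lemma 4.** Fix $C_0$. Let $\Pi$ be a nonzero finite measure on a subset of $\Xi$ whose pairs satisfy $D\le\delta$. Take slices at heights $u_1,u_2$, with uniform probability measures $da,db$. Let $u\ge0$, and suppose that
$$
w:=\max(u,|u_1|,|u_2|)\le C_0\sqrt{p\rho},\qquad d^{-1/2}\le\gamma<1.
$$
Set
$$
Z=\iiint e^{H(\sigma)-K(\sigma,\sigma)/2}\,da\,db\,\Pi(df),\qquad Z^\circ=\int e^{uz(f)-u^2/2}\,\Pi(df).
$$
Then, uniformly in these choices,
$$
\log\frac{\mathbb EZ^\gamma}{\mathbb E(Z^\circ)^\gamma}\le\gamma\bar\gamma\left\{\frac{(1-x\rho)u^2}2+\frac{(2-\gamma)\omega u^3}6-\frac u2\sum_{i=1}^2\frac{u_i^2}{\sqrt{p_i}}+{\rm err}(w)\right\}.
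$$

*Proof.* Normalize $\Pi$ to have mass one. On its support,
$$
G-\langle f,f'\rangle=x\rho+o(\rho),\qquad |G-1|\le2\delta .
$$
Since $\rho\asymp d^{-2\alpha}$ and $\alpha>1/2$, we have
$$
\delta^2=o(\rho),\qquad \delta+w/\sqrt p=o(\gamma),\qquad w^4/p=o(1)\,\omega w^3. \tag{10}
$$

*Step 1: interpolation.* Let
$$
K_0=u(U+V)+u^2\langle f,f'\rangle,\qquad K_r=rK+(1-r)K_0\quad(0\le r\le1).
$$
Let $H_r$ be a centered Gaussian field with covariance $K_r$. Define $Z_r$ as $Z$, with $(H_r,K_r)$ in place of $(H,K)$. Let ${\rm Av}$ denote the average over independent draws $\sigma^1,\sigma^2,\sigma^3$ from the probability measure proportional to the integrand of $Z_r$. Put
$$
\mathsf E[\cdot]=\mathbb E[Z_r^\gamma\,{\rm Av}(\cdot)]/\mathbb EZ_r^\gamma .
$$
Subscripts $ij$ refer to the pair $(\sigma^i,\sigma^j)$, and the subscript $12$ may be omitted. Gaussian integration by parts gives
$$
\frac{\partial}{\partial r}\log\mathbb EZ_r^\gamma=-\frac{\gamma\bar\gamma}2\,\mathsf E[K-K_0]. \tag{11}
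$$
With $S=(U+V)/2-u$ and $F=U-V$, we have
$$
\begin{aligned}
K-K_0&=-2u^2+u^2(G-\langle f,f'\rangle)+G(S^2-F^2/4)+2u(G-1)S\\
&\ge-(2-x\rho)u^2+S^2/2-F^2-o(\rho)u^2 .
\end{aligned} \tag{12}
$$
The term $-F^2$ reflects the non-convexity of $UV$. The next two steps control it.

*Step 2: large overlaps are negligible.* Let $Q_{ij}=\langle\bar a^i,\bar a^j\rangle$ and $\bar U=\sqrt{p_1}Q_{12}$, and define $\bar V$ likewise. Then $|U-\bar U|+|V-\bar V|\le Cw^2/\sqrt p$. By (10),
$$
K_r\le(\bar U^2+\bar V^2)/2+C(p\delta+w\sqrt p)=(\bar U^2+\bar V^2)/2+o(\gamma p).
$$
For fixed $\eta>0$, let $\Omega=\{|U|\vee|V|>\eta\sqrt p\}$. Integrating $e^{K_r}$ against (9) gives
$$
\mathbb EZ_r^2\le e^{o(\gamma p)},\qquad \mathbb E[Z_r^2\,{\rm Av}(1_\Omega)]\le e^{-cp}.
$$
Since $\mathbb EZ_r=1$, Hölder's inequality gives $\mathbb EZ_r^\gamma\ge(\mathbb EZ_r^2)^{-\bar\gamma}$. Also $Z_r^\gamma{\rm Av}(1_\Omega)\le\{Z_r^2{\rm Av}(1_\Omega)\}^{\gamma/2}$. By Jensen's inequality, $\mathsf E1_\Omega\le e^{-c'\gamma p}$.

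*Step 3: the two overlaps synchronize.* Consider the vector field $X=\bar a^2-Q_{12}\bar a^1$ on the sphere of $\bar a^1$. It satisfies
$$
{\rm div}\,X=-(m-1)Q_{12},\qquad X\cdot\nabla F=\sqrt{p_1}(1-q^2)(1-Q_{12}^2).
$$
Put $k_{ij}=rV_{ij}G_{ij}+(1-r)u$. The covariance of $X\cdot\nabla H_r(\sigma^1)$ with $H_r(\sigma^j)$ is
$$
\sqrt{p_1}(1-q^2)\,k_{1j}\,(Q_{2j}-Q_{12}Q_{1j}),
$$
which vanishes for $j=1$. Moreover, $K_r(\sigma,\sigma)$ does not depend on $\bar a$.

Apply the divergence theorem to $Fe^{H_r(\sigma^1)}X$, and then integrate by parts in the Gaussian field. The normalizing factor $Z_r^{\gamma-2}$ introduces a third draw. We obtain the exact identity
$$
\frac{m-1}{p_1}\mathsf E[F\bar U]=(1-q^2)\,\mathsf E\Big[(1-Q_{12}^2)(1+Fk_{12})-(2-\gamma)Fk_{13}(Q_{23}-Q_{12}Q_{13})\Big].
$$
Let $T_{ij}=1+w+|U_{ij}|+|V_{ij}|$. We have $|k_{ij}|\le CT_{ij}$ and $|q|+|Q_{ij}|\le CT_{ij}/\sqrt p$. We also have $|\frac{m-1}{p_1}\bar U-U|\le CT^2/\sqrt p$. Cauchy–Schwarz and exchangeability give
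$$
\mathsf E\big[F\{U-rVG-(1-r)u\}\big]\le1+Cp^{-1/2}(\mathsf EF^2)^{1/2}(\mathsf ET^4)^{1/2}.
$$
Exchange the roles of $a$ and $b$, which changes the sign of $F$, and add the two inequalities. The left sides sum to $\mathsf E[(1+rG)F^2]\ge\mathsf EF^2$. Hence
$$
\mathsf EF^2\le C+C\,\mathsf ET^4/p .
$$
Outside $\Omega$ we have $T^4/p\le C\eta^2(S^2+F^2)+C(1+w^4/p)$, with $C$ independent of $\eta$. Choose $\eta$ small and use Step 2 on $\Omega$. This yields
$$
\mathsf EF^2\le\tfrac12\mathsf ES^2+C(1+w^4/p).
$$
Combining this with (10)–(12), we get
$$
\log\mathbb EZ^\gamma\le\log\mathbb EZ_0^\gamma+\gamma\bar\gamma\{(1-x\rho/2)u^2+{\rm err}(w)\}. \tag{13}
$$

*Step 4: the decoupled model.* The variable $Z_0$ is a product of three independent factors: $Z^\circ$ and one factor for each tabular mode. For $a$, the kernel is
$$
uU=uu_1^2/\sqrt{p_1}+m\chi Q_{12},\qquad \chi=u\sqrt{p_1}(1-q^2)/m=o(1).
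$$
Its constant part contributes $-\gamma\bar\gamma uu_1^2/(2\sqrt{p_1})$ to $\log\mathbb EZ_0^\gamma$. The other part gives the likelihood ratio $\bar Z$ of the mixture of $N(\sqrt{m\chi}\,\bar a,I_m)$ against $N(0,I_m)$.

For positive random variables $Y,\Lambda$ with $\mathbb E\Lambda=1$, Hölder's inequality gives
$$
\mathbb EY^\gamma\le\big(\mathbb E[Y\Lambda^{-\bar\gamma/\gamma}]\big)^\gamma. \tag{14}
$$
Take $Y=\bar Z$ and $\Lambda(y)=(1-\gamma\chi)^{m/2}e^{\gamma\chi\|y\|^2/2}$. The Laplace transform of the noncentral chi-square law gives
$$
\begin{aligned}
\log\mathbb E\bar Z^\gamma&\le-\frac{\gamma\bar\gamma m}2\left\{\frac{\log(1-\gamma\chi)}\gamma+\frac{\log(1+\bar\gamma\chi)}{\bar\gamma}+\frac{\chi^2}{1+\bar\gamma\chi}\right\}\\
&=-\gamma\bar\gamma m\left\{\frac{\chi^2}4-\frac{(2-\gamma)\chi^3}6+O(\chi^4)\right\}\\
&=\gamma\bar\gamma\left\{-\frac{u^2}4+\frac{(2-\gamma)u^3}{6\sqrt{p_1}}+{\rm err}(w)\right\}.
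\end{aligned}
$$
Insert this bound and its analogue for $b$ in (13). ∎

### A.3 Proofs of Propositions 1–3

We record two facts. First, $\Xi$ can be partitioned into $e^{o(N)}$ *cells* within which $D\le\delta$. Indeed, $\sum_{k>k_1}f_k^2\le\delta/8$ on $\Xi$ for some $k_1\asymp d^{1-1/(8\alpha)}$. A net in the first $k_1$ coordinates then has logarithmic size $O(k_1\log p)=o(N)$.

Second, if $D(\cdot,\xi)\le D_1$ on $A$, then $\iota_A$ is $u\sqrt{2D_1}$-Lipschitz in $z$. Gaussian concentration gives
$$
\log\mathbb E_ze^{\beta\iota_A}\le\beta NJ_A+\beta^2u^2D_1,\qquad\beta\in\mathbb R. \tag{15}
$$

*Proof of Proposition 1.* Put $\gamma=1-d^{-1/2}$, $\kappa=\bar\gamma/\gamma$ and $u=\sqrt t\,u_0/\gamma$. Let $Q$ have positive density $\Lambda$ with respect to white noise, and define $j$ by (5). Since $1+\kappa=1/\gamma$,
$$
\mathbb E[e^{uz(f)-u^2/2}\Lambda^{-\kappa}]=e^{-\bar\gamma u^2/2+\kappa j(f)} .
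$$
For a cell $A$, let $\Pi=e^{-\kappa j}1_A\,\pi$. By (14),
$$
\mathbb E(Z^\circ)^\gamma\le\pi(A)^\gamma e^{-\gamma\bar\gamma u^2/2}.
$$
Apply Lemma 4 with whole spheres. Under $\mathbb P_0$ we have $Z\le L$, because $j\ge0$. Therefore
$$
\mathbb E_\pi\big[1_A(\xi)(e^{j(\xi)/\gamma}L)^{-\bar\gamma}\big]=\mathbb E_0[ZL^{-\bar\gamma}]\le\mathbb E_0Z^\gamma\le\pi(A)^\gamma e^{-\bar\gamma N(\Phi(t)-o(1))}.
$$
By concavity, $\sum_A\pi(A)^\gamma\le e^{\bar\gamma\,o(N)}$. Summing over cells and using Markov's inequality gives
$$
\mathbb P_\pi\{\log L\le N\Phi(t)-j(\xi)/\gamma-\eta N/2\}\le e^{-c\sqrt d}.
$$
For (a), take $Q$ from Lemma 1(a). For (b), take $Q=\int P_{t,f}\,\pi(df)$. Then (15) gives
$$
j(\xi)=\kappa^{-1}\log\mathbb E_ze^{\kappa\iota_\Xi}\le\kappa^{-1}\log\mathbb E_ze^{\kappa\iota_{\mathcal N_\xi}}\le NJ_\xi(t)+\kappa tu_0^2\delta=N(J_\xi(t)+o(1)).
$$
Finally, $J_\xi(t)=O_P(1)$ by Lemma 1(b), so dividing by $\gamma$ changes this bound by $o_P(N)$. ∎

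*Proof of Proposition 2.* We may assume $\pi(A)>0$. Let $Z(u_1,u_2)$ be the variable $Z$ of Lemma 4 with $\Pi=1_A\pi$. Put $\bar w=|u_1|\vee|u_2|$.

On $A$ we have $0\le G(f,\xi)\le1+(x-y_0+o(1))\rho$. By (8) and (9), the contribution of $\bar w>C_0\sqrt{p\rho}$ to $L(A)$ has mean at most $Cpe^{-cp\rho^2}\le e^{-2N}$, provided $C_0$ is large. It is therefore at most $e^{-N}$ with probability $1-o(1)$. The remaining contribution is at most
$$
C\iint_{\bar w\le C_0\sqrt{p\rho}}e^{E(u_1,u_2)}Z(u_1,u_2)\,du_1\,du_2,
$$
where
$$
E=-\tfrac12(|u_1|-|u_2|)^2+|u_1u_2|(x-y_0+o(1))\rho .
$$

The reproducing property gives $\mathbb E\sup_{f\in\Xi}\|W(f)\|_{\rm F}^2\le Cp^3$. With probability $1-o(1)$, the function $E+\log Z$ is thus $p^2$-Lipschitz on this region. It suffices to bound it on a grid of mesh $p^{-2}$, which has $O(p^5)$ points.

Take $\gamma=d^{-1/2}$. Markov's inequality and a union bound show that, with probability $1-o(1)$, every grid point satisfies
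$$
\log Z\le\gamma^{-1}\log\mathbb EZ^\gamma+d^{3/4}.
$$
It remains to bound $\Theta=E+\gamma^{-1}\log\mathbb EZ^\gamma$.

For $u\ge0$, evaluate $\iota_A$ and $J_A$ at level $u^2/u_0^2$. The Cameron–Martin shift $z\mapsto z+\gamma u\xi$ gives
$$
\begin{aligned}
\mathbb E(Z^\circ)^\gamma&=e^{-\gamma\bar\gamma u^2/2}\,\mathbb E\Big(\int_Ae^{uz(f-\xi)-\gamma u^2D(f,\xi)}\pi(df)\Big)^\gamma\\
&\le e^{-\gamma\bar\gamma u^2/2+\gamma\bar\gamma u^2y_1\rho}\,\mathbb Ee^{-\gamma\iota_A}.
\end{aligned}
$$
By (15), $\gamma^{-1}\log\mathbb E(Z^\circ)^\gamma\le-\bar\gamma u^2/2+u^2y_1\rho-NJ_A$. Since $\gamma\to0$, Lemma 4 yields, for every $0\le u\le C_0\sqrt{p\rho}$,
$$
\Theta\le E+\Big(y_1-\frac x2\Big)\rho u^2+\frac{\omega u^3}3-\frac u2\sum_i\frac{u_i^2}{\sqrt{p_i}}-NJ_A+{\rm err}(u\vee\bar w). \tag{16}
$$
We choose $u$ in two ways, according to a large constant $C_1$.

- *The case $\bar w\ge C_1u_0$.* Take $u=c_1\bar w$ with $c_1$ small. Since $\sum_iu_i^2/\sqrt{p_i}\ge c\omega\bar w^2$ and $J_A\ge0$, we get $\Theta\le C+C\rho\bar w^2-c'\omega\bar w^3$. By (4), this is at most $-N$ if $C_1$ is large.

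- *The case $\bar w<C_1u_0$.* Take $u=2(x-y_0)_+\rho/\omega=\sqrt t\,u_0$. Use $u_i^2\ge|u_1u_2|-\bar w\big||u_1|-|u_2|\big|$ and complete the square. This gives
$$
E-\frac u2\sum_i\frac{u_i^2}{\sqrt{p_i}}\le|u_1u_2|\{(x-y_0)\rho-\omega u/2\}+\frac{\omega^2u^2\bar w^2}8+o(N)\le o(N).
$$
 If $u>0$, then $y_0\rho=x\rho-\omega u/2$. Thus, whether or not $u=0$, (16) becomes
$$
\Theta\le\frac{x\rho u^2}2-\frac{\omega u^3}6+(y_1-y_0)\rho u^2-NJ_A+o(N).
$$
 This is the stated bound. ∎

*Proof of Proposition 3.* By (8), $\mathbb EL(A)=\int_A\mathbb Ee^{UVG(f,\xi)}\pi(df)$. Here $U,V$ are independent and symmetric, with even moments at most those of $N(0,1)$. Hence $\mathbb Ee^{UVG}\le(1-G^2)^{-1/2}$ for $|G|<1$. For distant $f$,
$$
1-|G|\ge1-|\langle f,\xi\rangle|-x\rho-o(\rho)\ge\frac{1-|\langle f,\xi\rangle|}{2x+2}.
$$
The claim follows. ∎

## B Technical Lemmas

*Proof of Lemma 1.* Let $k_0=\lceil\sqrt d\rceil$. Uniformly over $f\in\Xi$,
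$$
\sum_{k>k_0}f_k^2/\mu_k\le R^2-\mu_1^{-1}(1-R^2\mu_{k_0})=B+o(1). \tag{17}
$$

(a) Put $\ell=t^{1-\nu}d$. In the coordinates $\phi_k$, take $Q=\bigotimes_kN(0,v_k)$, where
$$
v_k=u_0^2\quad(k\le k_0),\qquad v_k=\max\{1,\mu_k\ell^{2\alpha}/c_\mu\}\quad(k>k_0).
$$
For $v\ge1$, the Rényi divergence of order $1+\kappa$ of $N(y,1)$ from $N(0,v)$ equals
$$
\frac{\log v}2-\frac{\log\{1+\kappa(1-1/v)\}}{2\kappa}+\frac{(1+\kappa)y^2}{2\{v+\kappa(v-1)\}}.
$$
This is at most
$$
\frac{\log v}2-\frac{1-\kappa}2\Big(1-\frac1v\Big)+\frac{(1+\kappa)y^2}{2v}.
$$
Sum over $k$ with $y=\sqrt t\,u_0f_k$. Up to $o(d)$, the first two terms give $\alpha\ell$ and $-\nu\ell/2$. By (17), the third gives at most $\nu\ell/2+o(d)$. Since $\alpha\ell=N\mathsf C(t)$, part (a) follows.

(b) Let $NI^\pi(t)$ be the mutual information of the channel under $\pi$. Part (a) gives $I^\pi(t)\le\mathsf C(t)+o(1)$.

By Guo et al. (2005), the derivative of mutual information in the squared signal amplitude is half the minimum mean squared error. Thus $(I^\pi)'(t)={\rm mmse}(t)/\rho$, and $I^\pi$ is concave.

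To bound this derivative, use Pinsker's linear filter with $\ell=\{(2\alpha+2)t\}^{1-\nu}d$. Its weights are $1$ for $k\le k_0$ and $(1-\ell^{-\alpha}\sqrt{c_\mu/\mu_k})_+$ for $k>k_0$. By (17), its squared bias is at most $(1+o(1))c_\mu B\ell^{-2\alpha}$. Its variance is
$$
\frac{(1+o(1))\ell}{tu_0^2}\int_0^1(1-s^\alpha)^2ds=(2\alpha+o(1))\,c_\mu B\ell^{-2\alpha}.
$$
Hence $(I^\pi)'(t)\le\mathsf P(t)+o(1)$. By Helly's theorem, every sequence of priors has a subsequence along which $I^\pi$ converges pointwise to a member of $\mathcal I$.

Next, $\iota_{\mathcal N_\xi}-\iota_\Xi$ is minus the logarithm of the channel's posterior probability of $\mathcal N_\xi$. This set contains the cell of $\xi$. The mean of the difference is therefore at most the conditional entropy of the cell, so
$$
\iota_{\mathcal N_\xi}-\iota_\Xi\ge0,\qquad\mathbb E(\iota_{\mathcal N_\xi}-\iota_\Xi)=o(N). \tag{18}
$$
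Suppose that $\pi(A)\ge c$, and let $\pi_A=\pi(\cdot\mid A)$. Then $\mathbb E[\iota_\Xi\mid\xi\in A]-NI^{\pi_A}(t)$ is the Kullback–Leibler divergence between the output laws under $\pi_A$ and $\pi$. It lies in $[0,\log(1/c)]$. With (18), this gives
$$
\mathbb E[J_\xi(t)\mid\xi\in A]=I^{\pi_A}(t)+o(1). \tag{19}
$$

Taking $A=\Xi$ shows that the nonnegative vector $(J_\xi(t))_{t\in\mathcal T}$ is tight. Suppose that (b) fails. Along a subsequence, this vector then lies with probability at least $c$ in a fixed closed ball disjoint from $\{(I(t))_{t\in\mathcal T}:I\in\mathcal I\}$. Let $A$ be this event. The conditional mean of the vector also lies in the ball. This contradicts (19), because $I^{\pi_A}$ has a subsequential limit in $\mathcal I$. ∎

*Proof of Lemma 2.* The case $t=0$ follows from (18), so let $t>0$.

First consider the channel for $h$ alone, under its unconditioned Gaussian law. Put $g_k=g(k/d)$, and let $Y_k$ be the output coordinates. The information density is
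$$
\frac12\sum_{k:g_k>0}\Big\{\log(1+tg_k)+\frac{Y_k^2}{1+tg_k}-z_k^2\Big\}=NI_g(t)+o_P(N).
$$
Conditioning on an event of probability $1-o(1)$ changes this by $o_P(1)$, since the posterior probability of that event also tends to one.

The first three coordinates multiply the integrand defining $\iota_\Xi$ by at most $\exp\{(z_1^2+z_2^2+z_3^2)/2\}$. Because $u_0\rho\to0$, this factor is at least $e^{-O_P(1)}$, uniformly in $h$, when $\|f_0-\xi_0\|\le1/u_0$. That set has prior probability at least $c/u_0^2$. These coordinates therefore change the information density by $O_P(\log p)$.

Thus $\iota_\Xi=NI_g(t)+o_P(N)$. By (18) and (15), we also have $\iota_\Xi=NJ_\xi(t)+o_P(N)$. This proves the first claim.

For the second claim, let $h^*$ be the Gaussian component of $\xi$, so that $D(f,\xi)\ge\|h-h^*\|^2/2$. Before conditioning, the right side is a weighted chi-square sum with mean $(I_g'(0)+o(1))\rho$. It has $O(d)$ weights, each $O(\rho/d)$. By Bernstein's inequality it is at most $(x+1)\rho$ with probability at most $e^{-cd}$. Conditioning costs a factor $1+o(1)$. Markov's inequality over $\xi$ completes the proof. ∎

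*Proof of Lemma 3.* (a) Let $g_1(s)=(s^{-2\alpha}-1)_+$ and $I=I_{g_1}$. Then
$$
\int s^{2\alpha}g_1=\nu,\qquad I(1)=2\alpha+1,\qquad I'(1)=1,\qquad I'(0)=\infty .
$$
The layer-cake formula gives
$$
\nu\{I(t)-tI'(t)\}=t^{1/(2\alpha)}\int_0^\infty\frac{v}{(1+v)^2}(t+v)^{-1/(2\alpha)}dv .
$$
So $t^{-3/2}(I-tI')$ is strictly decreasing, and it equals $2\alpha$ at $t=1$. Differentiation shows that $4\alpha\sqrt t+I(t)/t$ has its minimum $6\alpha+1$ at $t=1$.

Take admissible functions $g\uparrow g_1$. The functions $4\alpha\sqrt t+I_g(t)/t$ extend continuously to $[0,\infty)$ and are at least $4\alpha\sqrt t$. They increase pointwise to a limit that exceeds $x$. By compactness, their infimum eventually exceeds $x$. Also $I_g'(0)\to\infty$. This proves (a).

(b) Write $m=2\alpha>1$ and $k=m+1$. We first show that
$$
\int_0^1\min\{3m+1,\mathsf P(t)\}\,dt=c_\alpha\Big\{m+1-m\Big(\frac{c_\alpha}{3m+1}\Big)^{1/m}\Big\}<m+1. \tag{20}
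$$
The derivative of $\log c_\alpha$ with respect to $k$ is $k^{-2}\{2k/(k+1)-\log(k+1)\}$. This is at most $1/(4k^2)$ for $k\ge2$. Hence
$$
\log c_\alpha\le\log(2/\sqrt3)+\tfrac14\big(\tfrac12-\tfrac1k\big).
$$
In particular $c_\alpha<4/3$. So $4(4/c_\alpha)^{m-1}\ge3m+1$, which is equivalent to $(c_\alpha/(3m+1))^{1/m}\ge c_\alpha/4$.

The function $e^{-y}-e^{-2y}$ increases for $y\le\log2$ and has slope at most one for $y\ge0$. Therefore
$$
\frac{c_\alpha-1}{c_\alpha^2}\le\frac{\sqrt3}2-\frac34+\frac14\Big(\frac12-\frac1k\Big)<\frac m{4(m+1)}.
$$
The last two bounds imply (20).

Now let $\Gamma(t)=(x-\mathsf P(t))_+-6\alpha\sqrt t$. Since $x>3m+1$, (20) gives $\int_0^1\Gamma>0$. The function $6\alpha\sqrt t+\mathsf P(t)$ is strictly convex in $\sqrt t$ and diverges at $0$ and $\infty$. So (3) has exactly two roots, and $\Gamma>0$ exactly on $(t_-,t_+)$. It follows that $\int_0^{t_+}\Gamma>0$, and then that $\int_{t_1}^{t_+}\Gamma>0$ for every $t_1\in[0,t_+)$.

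Let $t_1$ maximize $\Phi-I$, where $I\in\mathcal I$. Since $\Phi(1)>\mathsf C(1)$, we have $t_1>0$. The left derivative at $t_1$ gives $I'(t_1-)\le x$. By concavity, $I'\le\min(x,\mathsf P)$ almost everywhere beyond $t_1$, and hence $(\Phi-I)'\ge\Gamma$ there. This excludes $t_1<t_+$. Finally, $\Phi-I$ is strictly decreasing beyond $\bar t$.

(c) Let
$$
g_2(s)=t_+^{-1}\{(\ell/s)^\alpha-1\}_+,\qquad\ell=\{(2\alpha+2)t_+\}^{1-\nu}.
$$
Then $\int s^{2\alpha}g_2=\nu$ and $I_{g_2}'(t_+)=\mathsf P(t_+)$. For $v>1$, Jensen's inequality under the density proportional to $1-s^\alpha$ gives
$$
I_{g_2}'(vt_+)=\frac{\ell}{\nu t_+}\int_0^1\frac{1-s^\alpha}{1+(v-1)(1-s^\alpha)}\,ds\ge\frac{\mathsf P(t_+)}{1+\nu(v-1)} .
$$
Since $t_+$ is the larger root of (3), we have $3\alpha\sqrt{t_+}\ge\nu\mathsf P(t_+)$. Using $\nu>1/2$, we obtain
$$
(\Phi-I_{g_2})'(vt_+)\le\nu\mathsf P(t_+)(\sqrt v-1)\Big\{\frac{\sqrt v+1}{1+\nu(v-1)}-2\Big\}<0 .
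$$
So $\Phi-I_{g_2}$ is strictly decreasing on $[t_+,\infty)$.

Take admissible functions $g\uparrow g_2$. By Dini's theorem, $I_g\to I_{g_2}$ uniformly on compact sets. Each $\Phi-I_g$ is decreasing beyond $\bar t$. The claim therefore holds for every $g$ far enough along the sequence. ∎
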